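# The Best Worst-Case Convergence Factor of the Generalized Preconditioned MHSS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized preconditioned MHSS (GPMHSS) iteration for $(W+iT)x=b$, with $W$ real symmetric positive definite and $T$ real symmetric positive semidefinite, depends on two parameters and a Hermitian positive definite matrix $P$. We determine the smallest spectral radius that can be guaranteed when all three are tuned to the system. On the whole class it is $\sqrt2/2$, which the one-parameter method with $P=W$ already attains. We also find its exact value on every class $\kappa^{-1}W\preceq T\preceq\kappa W$ with $\kappa>1$, and for sufficiently wide spectral intervals of $W^{-1}T$, together with explicit optimal choices. The systems that prove these lower bounds have order two. In every even order we give a system on which the spectral radius exceeds $0.65$ for all choices.

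**Keywords:** complex symmetric matrix, GPMHSS method, preconditioner, optimal parameters, lower bound.

**AMS Subject Classification:** 65F10; 65F08; 15A42.

## 1 Introduction

We study splitting iterations for

$$Ax=b,\qquad A=W+iT, \tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite and $T$ is positive semidefinite. Applications are described in [1].

Bai, Benzi and Chen [1] modified the HSS iteration [3] so that both half-steps involve real positive definite matrices. In [2] they added a preconditioning matrix, which gives the PMHSS method. Dehghan, Dehghani-Madiseh and Hajarian [5] then gave each half-step its own parameter.

**The GPMHSS iteration method:** Choose $\alpha,\beta>0$ and a Hermitian positive definite matrix $P$. Starting from $x^{(0)}$, solve

$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-iT)x^{(k)}+b,\\ (\beta P+T)x^{(k+1)}=(\beta P+iW)x^{(k+\frac12)}-ib.\end{cases} \tag{1.2}$$

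PMHSS is the case $\alpha=\beta$. With $P=W$ and $\alpha=\beta=1$, its spectral radius is at most $\sqrt2/2$ for every system (1.1) [2]. For general choices, [5] gives an upper bound $\tau(\alpha,\beta)$ and a region of convergence. The same scheme is analyzed in [12], the limiting case $\alpha=0$ in [8], and accelerated variants in [9, 10].

We ask how much can be gained from the best $\alpha$, $\beta$ and $P$. The closest earlier result known to us is due to Bertolazzi and Frego [4, Lemma 1.1]. They show that, for $P=W$, the uniform bound on the spectral radius is smallest at $\alpha=\beta=1$. There the iteration is diagonalized together with $W$ and $T$. For general $P$ it is not, and such matrices can outperform all simultaneously diagonalizable ones (Section 4). We know of no earlier sharp lower bound that covers them.

Call the arctangents of the eigenvalues of $W^{-1}T$ the *phases* of $A$. Let $M$ be the iteration matrix of (1.2). For $0\le\theta_1<\theta_2<\pi/2$ define

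$$\mathcal R(\theta_1,\theta_2)=\sup_{W,T}\ \inf_{\alpha,\beta,P}\ \rho(M),$$

where the supremum is over systems of all orders with phases in $[\theta_1,\theta_2]$. Thus the parameters and $P$ are chosen with full knowledge of the system. We prove the following.

- If the interval is wide in the sense of (2.4), then $\mathcal R=\sin\frac{\theta_2-\theta_1}2$.
- On the class $\kappa^{-1}W\preceq T\preceq\kappa W$, with $\kappa>1$, the value of $\mathcal R$ is

$$F(\kappa)=\begin{cases}\dfrac{\kappa+1}{(\sqrt\kappa+1)^2},&\kappa\le\kappa_0,\\[3mm] \dfrac{\kappa-1}{\sqrt{2(\kappa^2+1)}},&\kappa\ge\kappa_0,\end{cases} \tag{1.3}$$

where $\kappa_0\approx8.35$ is given by $\sqrt{\kappa_0}+1/\sqrt{\kappa_0}=1+\sqrt5$.
- On the whole class (1.1), the corresponding value is $\sqrt2/2$.

These lower bounds come from systems of order two. For larger orders we prove a norm bound for real $P$, which is sharp when the extreme phases span a wide interval, and the bound $\rho(M)>0.65$ for one system of each even order. As in Kahan's bound for SOR [7], we use a determinant. Here its modulus is not enough, and we also use the arguments of $\det M$ and $\det(I-M)$.

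Section 2 determines the optimal factors and Section 3 treats all even orders. Section 4 contains examples and Section 5 concluding remarks.

## 2 The Optimal GPMHSS Factor

As in [5], the iteration matrix is

$$M=(\beta P+T)^{-1}(\beta P+iW)(\alpha P+W)^{-1}(\alpha P-iT)=I-(\beta-i\alpha)B^{-1}A, \tag{2.1}$$

where

$$B=(\alpha P+W)P^{-1}(\beta P+T)=\beta W+\alpha T+\alpha\beta P+WP^{-1}T. \tag{2.2}$$

Note that $\det B>0$. By rescaling $P$ we assume, unless other values are specified, that

$$\alpha=\sin\varphi,\qquad\beta=\cos\varphi,\qquad0<\varphi<\pi/2.$$

A real congruence applied to $W$, $T$ and $P$ changes $M$ by a real similarity. So we may assume $A=\operatorname{diag}(e^{i\vartheta_j})$, where the $\vartheta_j$ are the phases. If $P$ is also diagonal, a phase $\theta$ with diagonal entry $p$ contributes the eigenvalue

$$z=1-\frac{e^{i(\theta-\varphi)}}{B_\theta},\qquad B_\theta=\cos(\theta-\varphi)+\alpha\beta p+\frac{\cos\theta\sin\theta}{p}. \tag{2.3}$$

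For an interval $[\theta_1,\theta_2]$ put

$$\bar\theta=\tfrac12(\theta_1+\theta_2),\quad\delta=\tfrac12(\theta_2-\theta_1),\quad w_j=\cos\theta_j,\quad t_j=\sin\theta_j,\quad\sigma=\sin\delta\tan\delta.$$

We call the interval *wide* if

$$\sigma^2\ge\sin2\bar\theta\,\sin2\theta_j,\qquad j=1,2. \tag{2.4}$$

The class $\kappa^{-1}W\preceq T\preceq\kappa W$ corresponds to $\bar\theta=\pi/4$ and $\tan\delta=(\kappa-1)/(\kappa+1)$. With $y=\sqrt\kappa+1/\sqrt\kappa$, we have

$$\cos^2\delta=\frac{y^2}{2y^2-4},\qquad g:=\frac{\kappa+1}{(\sqrt\kappa+1)^2}=\frac y{y+2}.$$

Substitution shows that this interval is wide exactly when $y^2-2y-4\ge0$, that is, when $\kappa\ge\kappa_0$. In that case $F(\kappa)=\sin\delta$. It also shows that

$$\tfrac12\le g\le\cos^2\delta\qquad\text{for }\kappa\le\kappa_0. \tag{2.5}$$

We first give the choices that will turn out to be optimal.

**Theorem 1.** *(a) Let the phases of $A$ lie in a wide interval $[\theta_1,\theta_2]$. Take $\varphi=\bar\theta$, let $p_j$ be the larger root of $\alpha\beta p^2-\sigma p+w_jt_j=0$, and set*

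$$P=\frac{(p_1t_2-p_2t_1)W+(p_2w_1-p_1w_2)T}{\sin2\delta}.$$

*Then $P$ is positive definite and $\rho(M)\le\sin\delta$.*

*(b) If $\kappa^{-1}W\preceq T\preceq\kappa W$, then $\alpha=\beta=1$ and $P=\frac{\sqrt\kappa}{\kappa+1}(W+T)$ give $\rho(M)\le g$.*

*Proof.* (a) Put $\gamma=\alpha\beta=\frac12\sin2\bar\theta$. By (2.4) the roots are real, and $\sigma/(2\gamma)\le p_j\le\sigma/\gamma$. For a phase $\theta$ let

$$\ell_1=\frac{\sin(\theta_2-\theta)}{\sin2\delta},\qquad\ell_2=\frac{\sin(\theta-\theta_1)}{\sin2\delta},\qquad c=\cos(\theta-\bar\theta).$$

Then $e^{i\theta}=\ell_1e^{i\theta_1}+\ell_2e^{i\theta_2}$ and $c=(\ell_1+\ell_2)\cos\delta$. The corresponding entry of $P$ is $p=\ell_1p_1+\ell_2p_2>0$. Since $\cos\delta+\sigma=1/\cos\delta$, formula (2.3) gives

$$B_\theta=\frac c{\cos^2\delta}+\frac{\ell_1\ell_2}pD,\qquad D=2\gamma-w_1t_1\frac{p_2}{p_1}-w_2t_2\frac{p_1}{p_2}.$$

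We have $\frac12\le p_1/p_2\le2$ and $w_1t_1+w_2t_2=2\gamma\cos2\delta$, so $|D|\le2\gamma$. Also $p\ge\sqrt{\ell_1\ell_2}\,\sigma/\gamma$.

The inequality $|z|\le\sin\delta$ is equivalent to

$$(B_\theta\cos^2\delta-c)^2\le c^2-\cos^2\delta=\ell_1\ell_2\sin^22\delta.$$

By the preceding estimates, it holds if $\gamma^2\le\sigma\tan\delta$. If $\cos2\delta\ge\frac14$, averaging (2.4) over $j$ gives $\sigma\tan\delta\ge\sigma^2\ge4\gamma^2\cos2\delta\ge\gamma^2$. Otherwise $\sin^2\delta>\frac38$, and $\sigma\tan\delta=\sin\delta\tan^2\delta>\frac14\ge\gamma^2$.

(b) Diagonalize so that $W+T=I$, and put $p=\sqrt\kappa/(\kappa+1)\le\frac12$. Then $g=1/(1+2p)$. For corresponding diagonal entries $w,t$ of $W,T$, the product $s=wt$ lies in $[p^2,\frac14]$, and

$$|z|=\frac{\sqrt{(p^2+w^2)(p^2+t^2)}}{(p+w)(p+t)}=\frac{\sqrt{(s-p^2)^2+p^2}}{p^2+p+s}.$$

The numerator is convex in $s$ and the denominator is affine, so it suffices to check the endpoints. There the values are $g$ and $(1+4p^2)/(1+2p)^2\le g$. $\square$

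A lower bound for norms is easy to obtain.

**Theorem 2.** *Let $n$ be arbitrary, let $\theta_1,\theta_2$ be the extreme phases of $A$, and let $P$ be real. For every norm on $\mathbb C^n$ with $\|\bar v\|=\|v\|$, the induced norm satisfies $\|M\|\ge\sin\delta$.*

*Proof.* In diagonal coordinates, let $u$ be a coordinate vector belonging to $\theta_j$. Then $Mu=u-e^{i(\theta_j-\varphi)}B^{-1}u$, and $B^{-1}u$ is real. Hence

$$\operatorname{Im}\big(e^{-i(\theta_j-\varphi)}Mu\big)=-\sin(\theta_j-\varphi)\,u.$$

Since $\|\operatorname{Im}v\|\le\|v\|$, we get $\|M\|\ge|\sin(\theta_j-\varphi)|$. One of the two angles has modulus at least $\delta$. $\square$

In Theorem 1(a), $\rho(M)$ equals the norm of $M$ in the $W$-inner product. So Theorem 2 is sharp for every system whose extreme phases span a wide interval.

For the spectral radius, the statement of Theorem 2 fails already when $n=3$ (Section 4.2). To prove it for $n=2$ we need two lemmas. All logarithms and arguments below are principal values.

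Suppose $T$ is positive definite, and put $r=\beta/\alpha$, $\varepsilon_0=\pi/4-\varphi$ and

$$X=\alpha^{-1}P^{-1/2}WP^{-1/2},\qquad Y=\beta P^{1/2}T^{-1}P^{1/2},\qquad G(s)=\frac{e^{-i\pi/4}(r+is)}{\sqrt r\,(1+s)}.$$

By (2.1), $M$ is similar to $G(X)G(Y)$. As $s$ runs over $[0,\infty]$, $G(s)$ traces the segment between the reciprocal points $\sqrt r\,e^{-i\pi/4}$ and $e^{i\pi/4}/\sqrt r$. On this segment

$$|\arg G|\le\pi/4,\qquad\operatorname{Re}(e^{-i\varepsilon_0}G)=\sqrt{\alpha\beta}=\big(\tfrac12\cos2\varepsilon_0\big)^{1/2}. \tag{2.6}$$

**Lemma 1.** *Let $T$ be positive definite. The eigenvalues $z_j$ of $M$ are nonzero and satisfy*

$$\operatorname{Re}z_j\ge0,\qquad|z_j|\ge\operatorname{Re}\big(e^{-2i\varepsilon_0}(1-z_j)\big), \tag{2.7}$$

$$\sum_j\log z_j=\operatorname{tr}\log G(X)+\operatorname{tr}\log G(Y),\qquad\sum_j\arg(1-z_j)=\sum_j(\vartheta_j-\varphi). \tag{2.8}$$

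*Proof.* We use the familiar quotient of numerical ranges [11]. For an eigenvalue $z$ there is a unit vector $v$ with

$$v^*G(X)v=z\,v^*G(Y)^{-1}v. \tag{2.9}$$

Both quadratic forms are nonzero and have arguments in $[-\pi/4,\pi/4]$. Hence $z\ne0$ and $\operatorname{Re}z\ge0$.

By (2.6), $G(X)G(Y)=\alpha\beta e^{2i\varepsilon_0}(I+iU)(I+iV)$ with $U,V$ Hermitian. Write $z=\alpha\beta e^{2i\varepsilon_0}\omega^2$. There are nonzero vectors $f_1,f_2$ with $(I+iV)f_1=\omega f_2$ and $(I+iU)f_2=\omega f_1$. Therefore

$$\|f_1\|_2^2+\|f_2\|_2^2=2\operatorname{Re}\omega\,\operatorname{Re}(f_1^*f_2),$$

and $|\operatorname{Re}\omega|\ge1$. This says $|\omega^2|+\operatorname{Re}\omega^2\ge2$, which is the second inequality in (2.7).

Next, the concave function $\zeta\mapsto\operatorname{Re}(e^{-i\varepsilon_0}\bar\zeta)-\sqrt{\alpha\beta}\,|\zeta|^2$ vanishes at both ends of the segment. Hence $\operatorname{Re}(e^{-i\varepsilon_0}G^{-1})\ge\sqrt{\alpha\beta}$ on it, and (2.9) excludes real eigenvalues $z>1$. Also $z\ne1$, because $A$ is nonsingular.

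All sums in (2.8) are therefore continuous in $P$. Taking the determinants of $M$ and $I-M$ proves the identities modulo $2\pi i$ and $2\pi$, respectively. They hold exactly for $P=W$, and the positive definite matrices form a connected set. $\square$

**Lemma 2.** *Let $|z_1|,|z_2|\le\rho<1$ and $\arg(1-z_1)+\arg(1-z_2)=2\varepsilon$. Put $\Pi=e^{-2i\varepsilon}z_1z_2$. Then*

$$(\operatorname{Re}\sqrt\Pi)^2+\sin^2\varepsilon\le\rho^2.$$

*Proof.* Let $\psi_j=\arg(1-z_j)$. Then $e^{-i\psi_j}z_j=x_j-i\sin\psi_j$ with $x_j$ real, and $\cos^2\psi_j=x_j^2+1-|z_j|^2$. By the Cauchy–Schwarz inequality, $\cos\psi_1\cos\psi_2\ge x_1x_2+1-\rho^2$. Thus

$$\begin{aligned}2(\operatorname{Re}\sqrt\Pi)^2+2\sin^2\varepsilon&=|\Pi|+\operatorname{Re}\Pi+1-\cos(\psi_1+\psi_2)\\&=|z_1z_2|+x_1x_2+1-\cos\psi_1\cos\psi_2\le2\rho^2.\qquad\square\end{aligned}$$

We can now prove the main lower bound.

**Theorem 3.** *Let $n=2$ and let the phases of $A$ be $\theta_1<\theta_2$. For all $\alpha,\beta>0$ and every Hermitian positive definite $P$:*

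*(a) $\rho(M)\ge\sin\delta$;*

*(b) if the eigenvalues of $W^{-1}T$ are $\kappa^{-1}$ and $\kappa$, with $1<\kappa\le\kappa_0$, then $\rho(M)\ge g$.*

*Proof.* We may assume $\rho=\rho(M)<1$. Put $\varepsilon=\bar\theta-\varphi$ and $\psi_j=\arg(1-z_j)$, so that $|\psi_j|\le\arcsin|z_j|$. Since $\det B>0$, (2.1) gives $\psi_1+\psi_2=2\varepsilon$. In particular, (a) holds when $|\varepsilon|\ge\delta$. From now on we may therefore assume

$$|\varepsilon|<\delta\qquad\text{or}\qquad\bar\theta=\pi/4. \tag{2.10}$$

For part (b) we use the function $q(s)=(1-s)^2+s^2\tan^2\delta$. It decreases on $[0,\cos^2\delta]$ and satisfies $q(g)=g^2$. By (2.5),

$$q(s)\ge g^2\quad(0\le s\le g),\qquad\text{and in particular}\quad q(\tfrac12)=\frac1{4\cos^2\delta}\ge g^2. \tag{2.11}$$

Let $\Delta=\det P$. By (2.2), the diagonal entries $b_1,b_2$ of $B$ are positive, and

$$B_{12}B_{21}=|P_{12}|^2\Big(\frac{w_1t_2}\Delta-\alpha\beta\Big)\Big(\frac{w_2t_1}\Delta-\alpha\beta\Big). \tag{2.12}$$

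We distinguish two cases according to the sign of this number.

*Case 1: $B_{12}B_{21}\le0$.* Write $\psi_1=\varepsilon-v$ and $\psi_2=\varepsilon+v$, labelled so that $v\ge0$. The matrix

$$e^{i\varepsilon}(I-M)^{-1}=\operatorname{diag}(e^{i\delta},e^{-i\delta})B$$

has eigenvalues $a_1e^{iv}$ and $a_2e^{-iv}$ with $a_j>0$. Its trace and determinant give

$$(a_1+a_2)\cos v=(b_1+b_2)\cos\delta,\qquad(a_1-a_2)\sin v=(b_1-b_2)\sin\delta,\qquad a_1a_2\ge b_1b_2.$$

If $v<\delta$, then $a_1+a_2<b_1+b_2$ and $|a_1-a_2|\ge|b_1-b_2|$, which contradicts the last inequality. So $v\ge\delta$. Some eigenvalue $z$ then has $|\arg(1-z)|=v+|\varepsilon|\ge\delta$, and (a) follows.

In (b) we have $\varepsilon=\varepsilon_0$. For the same eigenvalue put $s=\operatorname{Re}(1-z)>0$. By (2.7),

$$|z|\ge|1-z|\cos(v-|\varepsilon|)\ge|1-z|\cos(v+|\varepsilon|)=s.$$

Also $|z|^2\ge q(s)$, because $|\arg(1-z)|\ge\delta$. Whether $s\ge g$ or $s\le g$, we obtain $|z|\ge g$.

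*Case 2: $B_{12}B_{21}>0$.* Let $s>0$ be a root of

$$\det(T-sP)=\Delta s^2-(t_1P_{22}+t_2P_{11})s+t_1t_2=0,$$

and set

$$\operatorname{diag}(d_1,d_2)=(\beta+s)W+(\alpha+\alpha\beta/s)T.$$

Then

$$B-\operatorname{diag}(d_1,d_2)=\Big(W-\frac{\alpha\beta}sP\Big)P^{-1}(T-sP)$$

is singular. By the equation for $s$, its diagonal entries are

$$b_1-d_1=\frac{t_1-sP_{11}}s\Big(\frac{w_1t_2}\Delta-\alpha\beta\Big),\qquad b_2-d_2=\frac{t_2-sP_{22}}s\Big(\frac{w_2t_1}\Delta-\alpha\beta\Big).$$

By (2.12), the two expressions in parentheses have the same sign. If they are positive, then $t_1>0$, and we take the smaller root, for which $T-sP\succeq0$. If they are negative, we take the larger root, for which $T-sP\preceq0$. In both cases the root is positive and $y_j:=b_j/d_j-1\ge0$.

Singularity gives $\det B=d_1d_2(1+y_1+y_2)$. With $V_j=e^{i(\theta_j-\varphi)}/d_j$, formula (2.1) now yields

$$\det M=\frac{(1-V_1)(1-V_2)+y_1(1-V_2)+y_2(1-V_1)}{1+y_1+y_2}. \tag{2.13}$$

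So $\det M$ lies in a triangle, and we bound it with a suitable linear functional.

Write $(\beta+s)+i(\alpha+\alpha\beta/s)=e^{i\nu}/h$, where $h>0$ and $0<\nu<\pi/2$. Then $d_j=\cos(\nu-\theta_j)/h$. The identity $\frac\beta{\beta+s}+\frac\alpha{\alpha+\alpha\beta/s}=1$ gives

$$h=\frac{\sin\nu\cos\nu}{\sin(\nu+\varphi)}.$$

Put

$$\Gamma=\cos(\nu-\theta_1)\cos(\nu-\theta_2)=\cos^2(\nu-\bar\theta)-\sin^2\delta>0,\qquad\chi=\nu-\bar\theta-\varepsilon.$$

We have $|\nu-\bar\theta|<\pi/2-\delta$, and if $\bar\theta=\pi/4$, then both $|\nu-\bar\theta|$ and $|\varepsilon|$ are below $\pi/4$. Thus (2.10) implies $\cos\chi>0$. Expanding $\Gamma$ and $\cos\chi=\cos(\nu+\varphi-\theta_1-\theta_2)$, we find

$$\Gamma-h\cos\chi=\frac{w_1w_2\cos\nu\sin\varphi+t_1t_2\sin\nu\cos\varphi}{\sin(\nu+\varphi)}\ge\min\{w_1w_2,\,t_1t_2\}\ge0. \tag{2.14}$$

Let $L(\zeta)=\operatorname{Re}(e^{-i(\nu-\varphi)}\zeta)$. Then $L(V_j)=h$, and $L(V_1V_2)=h^2\cos\chi/\Gamma\le h$ by (2.14). Hence, among the three vertices in (2.13), $L$ is smallest at $(1-V_1)(1-V_2)$, and

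$$L(\det M)\ge\cos(\nu-\varphi)-2h+h^2\cos\chi/\Gamma.$$

For $\Pi=e^{-2i\varepsilon}\det M$ we have $L(\det M)=\operatorname{Re}(e^{-i\chi}\Pi)$. Writing $\sqrt\Pi=\xi+i\eta$ gives

$$\cos\chi\,\operatorname{Re}(e^{-i\chi}\Pi)=\xi^2-(\xi\sin\chi-\eta\cos\chi)^2\le\xi^2.$$

Moreover, $\cos\chi\cos(\nu-\varphi)=\Gamma+\sin^2\delta-\sin^2\varepsilon$. Combining these relations with Lemma 2, we obtain

$$\rho^2\ge\xi^2+\sin^2\varepsilon\ge\sin^2\delta+\frac{(\Gamma-h\cos\chi)^2}\Gamma.$$

This proves (a). In (b) we have $w_1w_2=t_1t_2=\frac12\cos2\delta$ and $\Gamma\le\cos^2\delta$. By (2.14) and (2.11),

$$\rho^2\ge\sin^2\delta+\frac{\cos^22\delta}{4\cos^2\delta}=\frac1{4\cos^2\delta}\ge g^2.\qquad\square$$

**Theorem 4.** *If $[\theta_1,\theta_2]$ is wide, then $\mathcal R(\theta_1,\theta_2)=\sin\delta$. For every $\kappa>1$,*

$$\mathcal R(\arctan\kappa^{-1},\arctan\kappa)=F(\kappa).$$

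*Over all systems (1.1), $\ \sup_{W,T}\inf_{\alpha,\beta,P}\rho(M)=\sqrt2/2$.*

*Proof.* The first two statements combine Theorems 1 and 3. For the last, $F(\kappa)\to\sqrt2/2$ as $\kappa\to\infty$. Conversely, $P=W$ and $\alpha=\beta=1$ give, as in [2], eigenvalues of modulus $\sqrt{1+\mu^2}/(\sqrt2(1+\mu))\le\sqrt2/2$, where $\mu\ge0$ runs over the spectrum of $W^{-1}T$. $\square$

In [5] it is also proposed to multiply (1.1) by a complex number that keeps both parts semidefinite. This shifts all phases equally and leaves $\delta$ unchanged. The proof of Theorem 3(a) also allows $\theta_2=\pi/2$, so on wide intervals this scaling does not lower the optimal factor.

The factor $\sin\delta$ is also guaranteed by a damped form of the scale-splitting iteration [6],

$$x^{(k+1)}=x^{(k)}+e^{-i\bar\theta}\cos^2\delta\,(W\cos\bar\theta+T\sin\bar\theta)^{-1}(b-Ax^{(k)}),$$

whose eigenvalues are $\sin^2\delta-i\cos^2\delta\tan(\vartheta_j-\bar\theta)$. Thus, on every interval, the worst-case factor of optimally tuned GPMHSS is no better than that of an iteration with one solve per step.

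## 3 Systems of Every Even Order

Theorem 3 does not extend to direct sums automatically, because $P$ may couple the summands. We show that such coupling gains little. The proof uses the following estimate.

**Lemma 3.** *If $0<|z|\le0.65$ and $\operatorname{Re}z\ge0$, then*

$$H(z):=\arg(1-z)+\tfrac7{12}\arg z+\tfrac12\log\frac{|z|}{0.65}\le0.34.$$

*Proof.* The function $H$ is harmonic in the open half-disc and tends to $-\infty$ at $0$. On both imaginary radii it increases with $t=|z|$, since $1/(2t)\ge1/(1+t^2)$. Its maximum is therefore attained on the arc $z=0.65e^{i\psi}$, $|\psi|\le\pi/2$. There

$$\frac{dH}{d\psi}=\frac7{12}-\frac{\operatorname{Re}z-|z|^2}{|1-z|^2}.$$

This is negative exactly when $|\psi|<\psi_0$, where $26\cdot0.65\cos\psi_0=7+19\cdot0.65^2$, so $\psi_0\approx0.4752$. The maximum is attained at $-\psi_0$ or at $\pi/2$. The values there are $0.3366\ldots$ and $0.3399\ldots$ $\square$

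**Theorem 5.** *Let $n=2m$, $\kappa>1$, $W=\operatorname{diag}(\kappa I_m,I_m)$ and $T=\operatorname{diag}(I_m,\kappa I_m)$. Let $P$ be any Hermitian positive definite matrix.*

*(a) If $\alpha=\beta$, then $\rho(M)\ge\frac{\sqrt2}2e^{-2/\sqrt\kappa}$.*

*(b) If $\kappa\ge10^8$, then $\rho(M)>0.65$ for all $\alpha,\beta>0$.*

*Proof.* Interchanging $(W,\alpha)$ with $(T,\beta)$ conjugates the spectrum of $M$, and a permutation restores the pair $(W,T)$. So we may assume $\varepsilon:=\varepsilon_0\ge0$.

List the $2n$ eigenvalues of $X$ and $Y$ together, and put $s=\sqrt{r/\kappa}$. On the intersection of the spectral subspaces where $X>s$ and $Y>s$, the form $X-s^2Y^{-1}$ is positive definite. This form is congruent to $(W-T/\kappa)/\alpha$, which has only $m$ positive eigenvalues. So the intersection has dimension at most $m$, and at least $m$ members of the list are at most $\sqrt{r/\kappa}$. The same argument with $W-\kappa T$ shows that at least $m$ members are at least $\sqrt{r\kappa}$.

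Form $m$ disjoint pairs $(s_-,s_+)$, each with one member of either kind. For each pair,

$$G(s_-)G(s_+)=\frac{(1+is_-/r)(1-ir/s_+)}{(1+s_-)(1+1/s_+)}.$$

Since $|\log(1+\zeta)|\le|\zeta|$ for $\operatorname{Re}\zeta\ge0$,

$$|\log G(s_-)+\log G(s_+)|\le\frac{2(\sqrt r+1/\sqrt r)}{\sqrt\kappa}\le2\sqrt{\frac2{\alpha\beta\kappa}}.$$

For each of the remaining $n$ members, (2.6) gives $G=\sqrt{\alpha\beta}\,e^{i(\varepsilon+\chi)}/\cos\chi$ with $|\chi|<\pi/2$. For $u\ge0$,

$$u\chi-\log\cos\chi\ge-c(u),\qquad c(u):=u\arctan u-\tfrac12\log(1+u^2).$$

The first identity in (2.8) now gives

$$\frac1n\sum_j\big(\log|z_j|+u\arg z_j\big)\ge\log\sqrt{\alpha\beta}+u\varepsilon-c(u)-\sqrt{\frac{2(1+u^2)}{\alpha\beta\kappa}}. \tag{3.1}$$

Taking $u=0$ and $\alpha\beta=\frac12$ proves (a).

For (b), suppose $\rho(M)\le0.65$. By the second identity in (2.8), the mean of $\arg(1-z_j)$ is $\varepsilon$. Hence $\varepsilon\le\arcsin0.65<0.71$ and $\alpha\beta>0.075$. For $0\le u\le1$, the last square root in (3.1) is then below $0.001$.

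Multiply the inequality of Lemma 3 by $12u/7$. Since $6u/7\le1$ and $|z_j|\le0.65$, we get

$$\log|z_j|+u\arg z_j\le\log0.65+\tfrac{12u}7\big(0.34-\arg(1-z_j)\big).$$

Averaging and comparing with (3.1), we find that for every $u\in[0,1]$,

$$E_u(\varepsilon):=\frac12\log\frac{\cos2\varepsilon}{0.845}+\frac{u(19\varepsilon-4.08)}7-c(u)<0.001.$$

Each $E_u$ is concave. Table 1 therefore shows that at every $\varepsilon\in[0,0.71]$, one of $E_0$, $E_{1/3}$, $E_1$ exceeds $0.001$. This is a contradiction. $\square$

**Table 1.** Lower bounds for $E_u$ at the ends of three intervals.

| $u$ | Interval | Left end | Right end |
|---|---|---|---|
| $0$ | $[0,\ 0.28]$ | 0.084 | 0.0013 |
| $1/3$ | $[0.28,\ 0.45]$ | 0.0058 | 0.0047 |
| $1$ | $[0.45,\ 0.71]$ | 0.046 | 0.041 |

Since $\log(\sqrt2/2)/\log0.65>0.8$, no choice saves more than 20% of the asymptotic iteration count on the systems in (b), compared with PMHSS with $P=W$ and $\alpha=1$.

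## 4 Examples

All results in this section are obtained in closed form. Table 2 compares the optimal factor with the worst-case factor $1/(2\cos\delta)$ of the standard choice.

**Table 2.** Worst-case factors for $\kappa^{-1}W\preceq T\preceq\kappa W$.

| $\kappa$ | 2 | 4 | $\kappa_0$ | 10 | 100 |
|---|---|---|---|---|---|
| $P=W$, $\alpha=\beta=1$ | 0.5270 | 0.5831 | 0.6360 | 0.6460 | 0.7001 |
| Optimum $F(\kappa)$ | 0.5147 | 0.5556 | 0.6180 | 0.6332 | 0.7000 |

### 4.1 Example 1

As $\kappa\to\infty$, Theorem 3(a) is sharp for every fixed ratio $\beta/\alpha$. Take the limiting pair $W=\operatorname{diag}(1,0)$, $T=\operatorname{diag}(0,1)$, and normalize so that $\alpha\beta=1$. Put $a=2(\alpha+\beta+\sqrt2)$, $\Delta=1+a/\sqrt2$ and

$$P=\begin{pmatrix}a-\beta&\sqrt{\Delta(\Delta-1)}\\ \sqrt{\Delta(\Delta-1)}&a-\alpha\end{pmatrix}.$$

Then $\det P=\Delta$, $B_{11}=B_{22}=a$ and $B_{12}B_{21}=a^2/2$. Hence $M$ has the double eigenvalue

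$$z=1-\frac{(1+i)(\beta-i\alpha)}a,\qquad|z|=\frac{\sqrt2}2.$$

By continuity, the same $P$ gives $\rho(M)\to\sqrt2/2$ for $W=\operatorname{diag}(1,\kappa^{-1})$ and $T=\operatorname{diag}(\kappa^{-1},1)$.

In contrast, by (2.3) every diagonal $P$ gives at least $\max\{\alpha,\beta\}/\sqrt{\alpha^2+\beta^2}$ for the limiting pair. This exceeds $\sqrt2/2$ when $\alpha\ne\beta$. Case 2 of the proof therefore cannot be reduced to diagonal $P$.

### 4.2 Example 2

Theorem 3(a) does not hold for every system of order three. Let $W_0=\operatorname{diag}(1,1,0)$, $T=\operatorname{diag}(0,0,1)$ and

$$P_0=\begin{pmatrix}1/2&0&c_1\\0&2&c_2\\c_1&c_2&3\sqrt3/2\end{pmatrix},\qquad c_1^2=\frac{\sqrt3}4,\quad c_2^2=2\sqrt3.$$

The matrix $P_0$ is positive semidefinite, and

$$\det\big(P_0+W_0-\lambda(W_0+iT)\big)=i\big(\sqrt3\,e^{-i\pi/6}-\lambda\big)^3.$$

Indeed, both sides have the same two leading coefficients and agree at $\lambda=3/2$ and $\lambda=3$. So all eigenvalues of $(P_0+W_0)^{-1}(P_0-iT)$ have modulus $1/\sqrt3$.

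Now take $W=W_0+tT$, $P=P_0+tI$ and $\alpha=1$. Let first $\beta\to\infty$ and then $t\downarrow0$. By (2.1), $\rho(M)\to1/\sqrt3\approx0.577$. On the other hand, $\sin\delta\to\sqrt2/2$, and by (2.3) no diagonal $P$ gives less than $\sin\delta$. The example also shows that the multiplicities in Theorem 5 matter.

## 5 Concluding Remarks

We have determined the best convergence factor that GPMHSS can guarantee on the whole class (1.1), on the classes $\kappa^{-1}W\preceq T\preceq\kappa W$, and on wide phase intervals. In each case a real linear combination of $W$ and $T$ is optimal among all Hermitian positive definite matrices $P$. In the first two cases the optimum is attained with $\alpha=\beta$, so the second parameter brings no worst-case gain there.

The results concern the stationary iteration (1.2), and not its extrapolated or Krylov-accelerated forms. We have not determined $\mathcal R$ for intervals that are neither wide nor symmetric about $\pi/4$. For each fixed even order $n\ge4$, we have shown only that the worst-case optimum lies between $0.65$ and $\sqrt2/2$. Its exact value remains open.
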